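\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\PP}{\mathbb{P}_{n,\beta}}
\newcommand{\QQ}{\mathbb{Q}_p}
\newcommand{\EE}{\mathbb{E}_p}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Degree concentration in the ferromagnetic two star model]
{A short proof of degree concentration in the ferromagnetic two star
Exponential Random Graph Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short, self-contained proof of Mukherjee's concentration
theorems for the two star model with a positive two star parameter. Off a half
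line in the parameter space, all the scaled degrees are close to one value,
except with exponentially small probability. On that half line they are all
close to one of two values, and each alternative has probability exponentially
close to $1/2$. The proof writes the model as a reweighted Erd\H{o}s--R\'enyi
graph, takes a union bound over degree sequences, and redraws the edges at one
vertex. The same argument covers both phases and the critical point.
\end{abstract}

\maketitle

\section{Introduction}

A two star is a pair of edges with a common endpoint. Rewarding a random graph
for its two stars makes the edges dependent, and a large enough reward produces
a phase transition. Mukherjee \cite{M} proved that this transition can be read
off from the degree of every vertex. The purpose of this paper is to give an
elementary proof of that result.

\subsection{Definition of the model}

For $n\ge2$ let $\mathcal{X}_n$ be the set of simple graphs on
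$[n]:=\{1,\dots,n\}$, and for $x\in\mathcal{X}_n$ let $x_{ij}\in\{0,1\}$ be the
indicator of the edge $\{i,j\}$. Write
\[
N:=n-1,\qquad d_i:=\sum_{j\ne i}x_{ij},\qquad u_i:=\frac{d_i}{N},
\]
so that $u=(u_1,\dots,u_n)$ is the vector of scaled degrees. The graph has
$E(x):=\frac12\sum_i d_i$ edges and $T(x):=\sum_i\binom{d_i}{2}$ two stars.

An exponential random graph model (ERGM) is an exponential family on
$\mathcal{X}_n$. The two star model is the one with sufficient statistics $E$
and $T$. In the scaling of \cite{M} it is
\begin{equation}\label{model}
\PP(x):=\frac{1}{Z_n(\beta)}
\exp\Big\{\frac{\beta_2}{N}T(x)+\Big(\beta_1+\frac{\beta_2}{N}\Big)E(x)\Big\}.
\end{equation}
As in \cite{M}, the parameters $\beta_1\in\R$ and $\beta_2>0$ are fixed
throughout.

\subsection{Earlier work}

Park and Newman \cite{PN} studied the model by a Gaussian transformation, which
attaches a real auxiliary variable to each vertex. The proof in \cite{M} works
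with the joint density of these variables. It compares the density above and
below with Gaussian densities, which requires a non-degenerate minimum. When
there are two phases, a further argument over the $2^n$ orthants shows that all
the variables have the same sign. Mukherjee and Xu \cite{MX} used the same
variables to find the fluctuations of the number of edges.

A second route goes through graph limits. Chatterjee and Diaconis \cite{CD}
used the large deviation principle of Chatterjee and Varadhan \cite{CV} to show
that a ferromagnetic ERGM is close to a constant graphon in the cut metric.
Starting from this, Bresler, Nagaraj and Nichani \cite[Section 8]{BNN}
developed a cavity method which controls all the degrees in a non-degenerate
phase. Miao and Zhao \cite[Appendix A]{MZ} obtain such control at critical
points with a single phase. Fang, Liu and Wang \cite[Appendix B]{FLW} adapt the
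cavity method to the two star model conditioned on its number of edges.

The proof below keeps the plan shared by \cite{M} and \cite{BNN}, which is to
control most degrees first and then each single degree. Its contribution is to
reduce each step to a short computation with independent Bernoulli variables.
It uses no auxiliary variables, graph limits or non-degeneracy condition, and
it relies on no result from the papers above. The sources of the individual
ideas are given in Remarks \ref{r1} and \ref{r2}.

\subsection{Outline}

Section 2 rewrites $\PP$ as a reweighted Erd\H{o}s--R\'enyi law, whose edge
probability minimizes a function $F$ of one variable. Section 3 finds the
minimizers of $F$. Section 4 states and proves the two concentration theorems.

\section{Rewriting the model}

\begin{defn}
For $s\in\R$ set
\[
F(s):=\beta_2s^2-\log\big(1+e^{\beta_1+2\beta_2s}\big)-c_0 .
\]
This tends to $\infty$ as $|s|\to\infty$, and the constant $c_0$ is chosen so
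that $\min F=0$. Let $\M:=\{p\in\R:F(p)=0\}$ be the set of minimizers.
\end{defn}

Every $p\in\M$ satisfies $F'(p)=0$, that is,
\begin{equation}\label{fixed}
p=\frac{e^{\beta_1+2\beta_2p}}{1+e^{\beta_1+2\beta_2p}}\in(0,1).
\end{equation}
Let $\QQ$ be the Erd\H{o}s--R\'enyi law on $\mathcal{X}_n$ with edge
probability $p$, let $\EE$ denote expectation under $\QQ$, and set
\[
W_p(x):=\exp\Big\{\frac{\beta_2N}{2}\sum_{i=1}^n(u_i-p)^2\Big\}\ge1 .
\]

\begin{lem}\label{tilt}
Let $p\in\M$. For every $A\subset\mathcal{X}_n$, $t\in\R$ and $i\neq j$,
\begin{align}
\PP(A)&=\frac{\EE[W_p1_A]}{\EE[W_p]},\label{density}\\
\EE\, e^{2\beta_2t(x_{ij}-p)}&=e^{\beta_2t^2-F(p+t)}\le e^{\beta_2t^2}.
\label{mgf}
\end{align}
\end{lem}

\begin{proof}
Since $T=\frac12\sum_id_i^2-E$, the exponent in \eqref{model} equals
\begin{equation}\label{ham}
\frac{\beta_2N}{2}\sum_{i=1}^nu_i^2+\beta_1E(x).
\end{equation}
As $N\sum_iu_i=2E$, this differs from $\log W_p(x)+(\beta_1+2\beta_2p)E(x)$ by
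a constant. By \eqref{fixed}, $\QQ(x)$ is proportional to
$e^{(\beta_1+2\beta_2p)E(x)}$, and \eqref{density} follows.

Next, \eqref{fixed} and $F(p)=0$ give
\[
\EE\, e^{2\beta_2tx_{ij}}
=\frac{1+e^{\beta_1+2\beta_2(p+t)}}{1+e^{\beta_1+2\beta_2p}}
=e^{\beta_2(p+t)^2-\beta_2p^2-F(p+t)} .
\]
Multiplying by $e^{-2\beta_2tp}$ and using $F\ge0$ gives \eqref{mgf}.
\end{proof}

\section{The phase transition boundary}

Following \cite{M}, put $\theta_1:=(\beta_1+\beta_2)/2$ and
$\theta_2:=\beta_2/4$, and divide the half plane $\theta_2>0$ into
\begin{itemize}
\item the uniqueness domain
$\Theta_1:=\{\theta_1\ne0\}\cup\{\theta_1=0,\ \theta_2<1/2\}$,
\item the non-uniqueness domain $\Theta_2:=\{\theta_1=0,\ \theta_2>1/2\}$,
\item the critical point $\Theta_3:=\{\theta_1=0,\ \theta_2=1/2\}$.
\end{itemize}
The next lemma is the classical calculation for the Curie--Weiss model, also
carried out in \cite[Section 3]{M}.

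\begin{lem}\label{phase}
If $\theta\in\Theta_1\cup\Theta_3$, then $\M$ is a single point $p_0$. If
$\theta\in\Theta_2$, then $\M=\{p_1,p_2\}$ with $p_1<p_2$ and $p_1+p_2=1$.
\end{lem}

\begin{proof}
Up to an additive constant, $F(\frac{1+z}{2})$ equals
\[
g(z):=\theta_2z^2-\log\cosh(2\theta_2z+\theta_1).
\]
Replacing $z$ by $-z$ if needed, assume $\theta_1\ge0$. On $[0,\infty)$ the
derivative $g'(z)=2\theta_2[z-\tanh(2\theta_2z+\theta_1)]$ is strictly convex,
starts at $g'(0)\le0$, and tends to $\infty$. So there is $m\ge0$ such that
$g'<0$ on $(0,m)$ and $g'>0$ on $(m,\infty)$, and $m$ is the only minimizer of
$g$ on $[0,\infty)$. Moreover $m=0$ exactly when $g'(0)=0$ and $g''(0)\ge0$,
that is, when $\theta_1=0$ and $\theta_2\le1/2$.

If $\theta_1>0$, then $g(-z)>g(z)$ for $z>0$, so $m$ is the only minimizer on
$\R$. If $\theta_1=0$, then $g$ is even and its minimizers are $\pm m$.
\end{proof}

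\section{Main results and their proofs}

The following are Theorems 4.1 and 4.2 of \cite{M}, with the critical point
added to the first. The points $p_0,p_1,p_2\in(0,1)$ are those of Lemma
\ref{phase}. A bound $e^{-\Omega(n)}$ means a bound $e^{-cn}$ for all large
$n$, where $c>0$ depends only on $\beta$ and $\delta$.

\begin{thm}\label{one}
If $\theta\in\Theta_1\cup\Theta_3$, then for every $\delta>0$,
\[
\PP\Big(\max_{1\le i\le n}\Big|\frac{d_i}{n-1}-p_0\Big|>\delta\Big)
\le e^{-\Omega(n)} .
\]
\end{thm}

\begin{thm}\label{two}
If $\theta\in\Theta_2$, then for $0<\delta<p_2-p_1$ and $j=1,2$,
\[
\Big|\PP\Big(\max_{1\le i\le n}\Big|\frac{d_i}{n-1}-p_j\Big|>\delta\Big)
-\frac12\Big|\le e^{-\Omega(n)} .
\]
\end{thm}

The upper limit on $\delta$ in Theorem \ref{two} is left implicit in \cite{M}.
Remark \ref{range} shows that it cannot be replaced by a larger number.

Both theorems follow from two lemmas about the events
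\[
G_p(\eps):=\Big\{\sum_{j=1}^n|u_j-p|\le\eps n\Big\}.
\]
The first lemma shows that the scaled degrees are close on average to a single
point of $\M$.

\begin{lem}\label{most}
For every $\eps>0$ and all large $n$,
\[
\PP\Big(\bigcup_{p\in\M}G_p(\eps)\Big)\ge1-n^{-n}.
\]
\end{lem}

\begin{proof}
Set
\[
R(s,t):=F\Big(\frac{s+t}{2}\Big)+\frac{\beta_2}{4}(s-t)^2 .
\]
This function is continuous and non-negative, and vanishes only when
$s=t\in\M$.

Fix $v\in\{0,\frac1N,\dots,1\}^n$ and any $p\in\M$, and put $a_i:=v_i-p$. On
the event $\{u=v\}$ one has $\sum_{j\ne i}(x_{ij}-p)=Na_i$ for each $i$, so
\[
\sum_{i<j}(a_i+a_j)(x_{ij}-p)=N\sum_ia_i^2=\sum_{i<j}(a_i^2+a_j^2).
\]
Therefore
\[
W_p1_{\{u=v\}}\le\prod_{i<j}
\exp\Big\{\beta_2(a_i+a_j)(x_{ij}-p)-\frac{\beta_2}{2}(a_i^2+a_j^2)\Big\},
\]
with equality on $\{u=v\}$. The factors are independent under $\QQ$. By
\eqref{mgf} with $t=(a_i+a_j)/2$, the factor indexed by $i<j$ has mean
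$e^{-R(v_i,v_j)}$. Since $\EE[W_p]\ge1$, \eqref{density} gives
\begin{equation}\label{sequence}
\PP(u=v)\le\exp\Big\{-\sum_{i<j}R(v_i,v_j)\Big\}.
\end{equation}
There are $n^n$ choices of $v$. So with probability at least $1-n^{-n}$ one has
$\sum_{i<j}R(u_i,u_j)\le2n\log n$, and then some vertex $k$ satisfies
\begin{equation}\label{pivot}
\sum_{j\ne k}R(u_k,u_j)\le4\log n .
\end{equation}

By compactness there is $\kappa>0$ such that $R(s,t)\ge\kappa$ for all
$s,t\in[0,1]$ with $\operatorname{dist}(s,\M)\ge\eps/2$. Once
$\kappa N>4\log n$, \eqref{pivot} thus forces $|u_k-q|<\eps/2$ for some
$q\in\M$. It also gives $\sum_j(u_j-u_k)^2\le16\beta_2^{-1}\log n$. By the
Cauchy--Schwarz inequality,
\[
\sum_{j=1}^n|u_j-q|\le\frac{\eps n}{2}+4\sqrt{\beta_2^{-1}n\log n}\le\eps n
\]
for large $n$, so $G_q(\eps)$ occurs.
\end{proof}

The second lemma shows that a single vertex is unlikely to differ from the
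rest.

\begin{lem}\label{single}
For all $p\in\M$, $\eps>0$, $i\in[n]$ and $t\in\R$,
\[
\PP\big(G_p(\eps)\cap\{u_i=p+t\}\big)\le e^{\beta_2\eps n-\beta_2Nt^2/2}.
\]
\end{lem}

\begin{proof}
Draw $x$ from $\QQ$. Form $x'$ by replacing the $N$ variables $x_{ij}$,
$j\ne i$, with fresh independent Bernoulli$(p)$ variables, and let $u'$ be its
vector of scaled degrees. Then $x'$ has law $\QQ$ and is independent of $u_i$.
For $j\ne i$ one has $|u_j'-u_j|\le1/N$, so
\[
(u_j-p)^2\le(u_j'-p)^2+\frac2N|u_j-p| .
\]
Summing over $j\ne i$ shows that, for $x\in G_p(\eps)\cap\{u_i=p+t\}$,
\[
W_p(x)\le e^{\beta_2\eps n+\beta_2Nt^2/2}\,W_p(x').
\]
By independence, $W_p(x')1_{\{u_i=p+t\}}$ has mean $\EE[W_p]\,\QQ(u_i=p+t)$.
The denominator in \eqref{density} therefore cancels, leaving
\[
\PP\big(G_p(\eps)\cap\{u_i=p+t\}\big)
\le e^{\beta_2\eps n+\beta_2Nt^2/2}\,\QQ(u_i=p+t).
\]
Finally, Markov's inequality and \eqref{mgf} give
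\[
\QQ(u_i=p+t)\le e^{-2\beta_2Nt^2}\prod_{j\ne i}\EE\,e^{2\beta_2t(x_{ij}-p)}
\le e^{-\beta_2Nt^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{one}]
Let $B_p(\delta):=\{\max_i|u_i-p|\le\delta\}$, and take $\eps:=\delta^2/4$. Sum
the bound of Lemma \ref{single} over the at most two points $p\in\M$, the $n$
vertices $i$, and the at most $n$ possible values $p+t$ of $u_i$ with
$|t|>\delta$. Together with Lemma \ref{most} this gives, for large $n$ and in
all three domains,
\begin{equation}\label{all}
1-\PP\Big(\bigcup_{p\in\M}B_p(\delta)\Big)
\le n^{-n}+2n^2e^{-\beta_2\delta^2(n-2)/4}\le e^{-\Omega(n)}.
\end{equation}
For $\theta\in\Theta_1\cup\Theta_3$ one has $\M=\{p_0\}$, and this is the
theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{two}]
Here $\beta_1=-\beta_2$, so \eqref{ham} equals
$-\frac{\beta_2N}{2}\sum_iu_i(1-u_i)$. Passing to the complement graph replaces
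each $u_i$ by $1-u_i$. It therefore preserves $\PP$ and exchanges
$B_{p_1}(\delta)$ with $B_{p_2}(\delta)$. By \eqref{all}, for every $\delta>0$
and $j=1,2$,
\[
\PP(B_{p_j}(\delta))\ge\tfrac12-e^{-\Omega(n)} .
\]
If $\delta<p_2-p_1$, put $\eta:=(p_2-p_1-\delta)/2$. The events
$B_{p_j}(\delta)$ and $B_{p_{3-j}}(\eta)$ are disjoint, so the lower bound for
the second gives $\PP(B_{p_j}(\delta))\le\frac12+e^{-\Omega(n)}$.
\end{proof}

\begin{remark}\label{range}
Suppose $\theta\in\Theta_2$ and $\eta:=\delta-(p_2-p_1)>0$. Then
$B_{p_j}(\delta)$ contains $B_{p_1}(\eta)\cup B_{p_2}(\eta)$. By \eqref{all},
the probability in Theorem \ref{two} then tends to $0$ instead of $1/2$.
\end{remark}

\begin{remark}\label{r1}
Up to an affine change of variables and an additive constant, $R$ is the pair
potential of the auxiliary variables in \cite{M}, and its splitting into two
terms is taken from there. The bound \eqref{sequence} applies this potential to
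the degrees themselves, with no normalizing constant left to estimate.
Linearizing the exponent and taking a union bound over the possible
linearizations is a familiar device in mean field theory; compare \cite{ChDe}.
Product bounds of this kind for the number of graphs with given degrees appear
in \cite{BH}.
\end{remark}

\begin{remark}\label{r2}
Lemma \ref{single} is a cavity estimate in the spirit of \cite{M,BNN}. It works
because of a factor of two. Moving one scaled degree from $p$ to $p+t$ gains
about $\beta_2Nt^2/2$ in $\log W_p$, but costs at least $\beta_2Nt^2$ in log
probability under $\QQ$. This holds for all $t$, so a vertex which tries to
join the other phase needs no separate treatment. A corresponding factor of two
separates the conditional and unconditional thresholds in \cite{FLW}. The
inequality in \eqref{mgf} is a sub-Gaussian bound for a Bernoulli variable,
whose sharp form is due to Kearns and Saul \cite{KS}. Here it is just the
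statement that $p$ minimizes $F$.
\end{remark}

\section{Conclusion}

For $\beta_2>0$, concentration of all the degrees in the two star model follows
from the two identities of Lemma \ref{tilt}. They are applied once to the whole
graph and once to the edges at a single vertex. The phase diagram enters only
at the end, through the set of minimizers of $F$. The argument uses the fact
that the exponent is a quadratic function of the degrees, so it does not
replace the methods of \cite{BNN,MZ} for general ERGMs.

\end{document}
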